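# On the Infinite Depth Limit of Random Weight-Tied Autoencoders: Convergence, Oscillations, and Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

In the limit of large widths, a random weight-tied autoencoder is described by a planar recursion for its signal and its noise. Li & Nguyen (2019) derived this recursion and analyzed infinite depth on the premise that it settles at a stable fixed point. We determine for which width ratios convergence is guaranteed. The setting is theirs: a stationary encoder, no decoder biases, and a constant ratio $\alpha$ between consecutive widths. Firstly, for $\alpha\le1$, every bounded orbit converges, for all Lipschitz activations. Secondly, for every $\alpha>1$, we construct smooth, bounded, odd, increasing activations for which the infinite depth limit does not exist. The output's signal-to-noise ratio can swing forever across almost the whole interval $[0,\alpha-1]$, which is the largest possible range. Thirdly, for every $\alpha>1$ and suitable variances, any smooth orientation-preserving diffeomorphism of the plane can be approximated on a disc by a rescaled iterate of the recursion. This needs only a modification of $\tanh$ outside an arbitrarily long interval, and it yields chaos that persists under perturbation.

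## 1 Introduction

Random networks are a standard model of deep architectures at initialization. At large width, a few scalars describe each layer, and depth becomes time in a low-dimensional dynamical system. For a feedforward network with one input, this system is the length map of Poole et al. (2016), justified for general activations by Long & Sedghi (2019). For the weight-tied autoencoder, Li & Nguyen (2019) proved that the output is asymptotically a multiple of the input plus Gaussian noise. The two coefficients evolve with depth under a map $\Phi$ of the plane.

Their theorem holds at each fixed depth. Their passage to infinite depth, which they present as semi-rigorous, replaces the orbit of $\Phi$ by a stable fixed point. They obtain phase diagrams for $\tanh$ and the ReLU, suggest that many other activations behave alike, and regard the innermost activation as unimportant. We examine how far this picture extends, through three questions:

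- When must the limit exist? The length map never oscillates, whatever the Lipschitz activation. The same holds for bounded orbits of $\Phi$ when the width ratio $\alpha$ is at most $1$. The limiting signal is then zero (Theorem 1).

- How badly can convergence fail when a signal survives? For each $\alpha>1$, it fails for some smooth, bounded, odd, increasing activations with a stable encoder, simultaneously for any prescribed compact set of starting states with positive signal. The oscillation can be as large as the information-theoretic bound permits, up to any $\varepsilon$ (Theorem 2).

- Could a longer list of phases repair the picture? For each $\alpha>1$, such a list would have to include every robust local behavior of orientation-preserving planar diffeomorphisms. This is so even among activations that equal $\tanh$ on a prescribed interval (Theorem 3 and Section 3.2).

Our examples concern modified activations, and we make no claim of non-convergence for $\tanh$ itself. The main device is a population of rare encoder units, which adds an essentially arbitrary increasing function of the signal to the noise. Near a suitable point this turns $\Phi$ into a Hénon-like map with one free function. Realizing arbitrary dynamics by rescaled iterates is an idea of Ruelle & Takens (1971) and Turaev (2003; 2015), who used compositions of Hénon-like maps. See also Berger et al. (2022), who argue through closed groups and Lie algebras. We give a direct proof for our restricted class, in which the free function is monotone.

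We close with some other related work. The chaos in Sompolinsky et al. (1988) and Poole et al. (2016) is a separation of nearby states of the network, while the order parameters converge. Berlyand et al. (2026) study this type of instability for untied autoencoders. Chaotic order parameters are known in diluted associative memories with higher-order couplings (Wang et al. (1990)) or non-monotonic activations (Caroppo et al. (1999)). Here they arise from weight tying with increasing activations.

## 2 Setting and Main Theorems

### 2.1 Setting and assumptions

The autoencoder maps $\boldsymbol x\in\mathbb R^{n_0}$ to $\hat{\boldsymbol x}=\hat{\boldsymbol x}_1$, where
$$
\boldsymbol x_1=\boldsymbol W_1\boldsymbol x+\boldsymbol b_1,\qquad \boldsymbol x_\ell=\boldsymbol W_\ell\,\sigma(\boldsymbol x_{\ell-1})+\boldsymbol b_\ell\quad(2\le\ell\le L),
$$
$$
\hat{\boldsymbol x}_L=\boldsymbol W_L^\top\varphi_L(\boldsymbol x_L),\qquad \hat{\boldsymbol x}_\ell=\boldsymbol W_\ell^\top\varphi(\hat{\boldsymbol x}_{\ell+1})\quad(1\le \ell<L).
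$$
The activations are Lipschitz and act entrywise. The entries of $\boldsymbol W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ are $\mathcal N(0,\sigma_W^2/n_{\ell-1})$, those of $\boldsymbol b_\ell$ are $\mathcal N(0,\sigma_b^2)$, and all are independent. The widths tend to infinity with $n_\ell/n_{\ell-1}\to\alpha$. Put $\beta=\alpha\sigma_W^2>0$.

Throughout, $z,z'$ are independent standard Gaussians. Fix $\tau>0$, and let $U=\sigma(\tau z)$ and $m=\mathbb E U^2>0$. The length map is $T(v)=\sigma_W^2\mathbb E\sigma(\sqrt v z)^2+\sigma_b^2$. As in Interpretation 2 of Li & Nguyen (2019), we make the encoder stationary by taking
$$
\|\boldsymbol x\|^2/n_0=m,\qquad \sigma_b^2=\tau^2-\sigma_W^2m\ge0. \tag{1}
$$
The free parameters are thus $(\alpha,\sigma_W,\tau)$. The encoder is *stable* if $\sigma_b^2>0$ and $|T'(\tau^2)|<1$.

For $a\in\mathbb R$ and $q\ge0$, let $Y=aU+\sqrt q\,z'$ and
$$
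\Phi(a,q)=\big(A(a,q),B(a,q)\big)=\Big(\frac\beta\tau\,\mathbb E\{z\varphi(Y)\},\ \beta\,\mathbb E\varphi(Y)^2\Big). \tag{2}
$$
We write $(a_t,q_t)=\Phi^t(a_0,q_0)$. In the notation of Li & Nguyen, $a=\beta\gamma$ and $q=\beta\rho$.

Their Theorem 1 gives the following. Start from $a_0=\frac\beta\tau\mathbb E\{z\varphi_L(\tau z)\}$ and $q_0=\beta\mathbb E\varphi_L(\tau z)^2$, and fix $L$. Then for uniformly pseudo-Lipschitz test functions $\phi_n$ and a standard Gaussian vector $\boldsymbol z$,
$$
\phi_n(\hat{\boldsymbol x})-\mathbb E\phi_n\big(a_{L-1}\boldsymbol x+\sqrt{q_{L-1}}\,\boldsymbol z\big)\to0\quad\text{in probability}. \tag{3}
$$
We use (3) only to interpret our results. The *signal-to-noise ratio* is $s_t=ma_t^2/q_t$. For $t\ge1$, $q_t=0$ forces $a_t=0$, and we then set $s_t=0$.

A function is *sigmoidal* if it is smooth and odd, has positive derivative, and is bounded together with each of its derivatives.

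Finally we define the phase in which the $\tanh$ network amplifies a weak signal. Let
$$
K(q)=\beta\,\mathbb E\tanh^2(\sqrt q\,z),\qquad c=\mathbb E\tanh'(\tau z),
$$
and let $\underline q$ be the largest solution of $K(q)=q$. The parameters lie in the *signal phase* if
$$
\sigma_W^2\,\mathbb E\tanh^2(\tau z)<\tau^2\qquad\text{and}\qquad c\,(\beta-\underline q)>1. \tag{4}
$$
The second condition says that, for $\sigma=\varphi=\tanh$, the fixed point $(0,\underline q)$ is linearly unstable in the direction of $a$. For every $\alpha>1$, (4) holds with $\sigma_W=1$ and all small $\tau$ (Appendix B.5).

### 2.2 Main theorems

We start with the cases in which a limit exists.

**Theorem 1.** *Consider the setting of Section 2.1, with arbitrary Lipschitz activations.*

*(a) Every orbit of $T$ starting in $(0,\infty)$ converges in $[0,\infty]$.*

*(b) Every orbit of $\Phi$ satisfies $\limsup_t s_t\le\max(\alpha-1,0)$.*

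*(c) If $\alpha\le1$, every bounded orbit of $\Phi$ converges to a fixed point with $a=0$. In particular, every orbit converges when $\varphi$ is bounded.*

Here is the informal reason why $\alpha>1$ is different. Suppose a tiny fraction $p$ of the encoder units output a huge value $\pm M$. The matching decoder units evaluate $\varphi$ near $\pm aM$, a region that the other units almost never reach. If $\varphi(aM)$ is of size $p^{-1/2}w(a)$, these units add about $\sqrt p$ to the signal but about $w(a)^2$ to the noise. A growing signal therefore creates noise. One layer later, the noise saturates $\varphi$ and suppresses the signal. When $\alpha>1$, the signal can recover and the process repeats.

**Theorem 2.** *Let $\alpha>1$. Below, $\mathcal K$ is any compact subset of $(0,\infty)\times[0,\infty)$.*

*(a) Fix parameters in the signal phase, and fix $\mathcal K$. There is $s_*>0$ with the following property. For all $\varepsilon,R>0$, there are sigmoidal $\sigma,\varphi$, equal to $\tanh$ on $[-R,R]$ and with a stable encoder, such that every orbit starting in $\mathcal K$ has*
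$$\liminf_t s_t\le\varepsilon,\qquad \limsup_t s_t\ge s_*.$$

*(b) Fix $\varepsilon>0$, and take $\sigma_W=1$ and $\tau$ small enough. For every $\mathcal K$ there are sigmoidal $\sigma,\varphi$ with a stable encoder such that every orbit starting in $\mathcal K$ has*
$$\liminf_t s_t\le\varepsilon,\qquad \limsup_t s_t\ge\alpha-1-\varepsilon.$$

By Theorem 1, neither the condition $\alpha>1$ nor the constant $\alpha-1$ can be improved.

**Theorem 3.** *Fix parameters in the signal phase. Let $F$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^2$, let $D$ be a closed disc, and let $r\in\mathbb N$ and $\varepsilon,R>0$. There exist sigmoidal $\sigma,\varphi$, equal to $\tanh$ on $[-R,R]$ and with a stable encoder, an integer $N\ge1$, and an invertible affine map $P$, such that*
$$
\|P^{-1}\circ\Phi^N\circ P-F\|_{C^r(D)}<\varepsilon .
$$
*Moreover $P(D)\subset\{a>0,\ \beta q>\tau^2a^2\}$.*

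*Remark* 4. Every state in $P(D)$ is the starting state of an actual autoencoder. Indeed $\varphi_L(y)=c_1y+c_2$ gives $a_0=\beta c_1$ and $q_0=\tau^2a_0^2/\beta+\beta c_2^2$.

Theorem 1 is proven in Appendix A, and Theorems 2 and 3 in Appendix B.

## 3 Implications at Infinite Depth

### 3.1 Reconstruction

By (3), when $q_{L-1}>0$, the squared cosine of the angle between $\boldsymbol x$ and $\hat{\boldsymbol x}$ tends to $s_{L-1}/(1+s_{L-1})$ as the widths grow. For $\alpha>1$, Theorem 1(b) bounds its upper limit in $L$ by $1-1/\alpha$.

In Theorem 2(b), the squared cosine comes arbitrarily near this optimum at infinitely many depths, up to the error $\varepsilon$. At infinitely many other depths, the output is almost orthogonal to the input. The set $\mathcal K$ can contain the starting states given by $\varphi_L=\tanh$, the ReLU and the identity at once.

Weight tying is responsible for this behavior. An untied decoder is a feedforward network, so its variance converges by Theorem 1(a).

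### 3.2 Sensitivity and coexisting phases

**Corollary 5.** *Fix parameters in the signal phase and $R>0$. Each of the following occurs for some sigmoidal $\sigma,\varphi$ that equal $\tanh$ on $[-R,R]$ and have a stable encoder.*

*(a) There are a nonempty open set $\mathcal U$ and constants $C,\chi>0$ such that every $y\in\mathcal U$ has a bounded orbit and $\|D\Phi^t(y)\|\ge Ce^{\chi t}$ for all $t$. Also, $\Phi$ has positive topological entropy on a compact forward-invariant set.*

*(b) For a prescribed $n$, $\Phi$ has at least $n$ attracting cycles, each of period at least $n$.*

*Properties (a) and (b) persist under small changes of $(\alpha,\sigma_W,\tau)$ and uniformly small Lipschitz changes of $\sigma,\varphi$.*

*Proof.* Plykin (1974) constructed a smooth diffeomorphism $F$ of the plane with a compact hyperbolic attractor of positive entropy. Passing to its square, we may assume that it preserves orientation. By persistence of hyperbolic attractors (Katok & Hasselblatt (1995), Sections 17.2 and 18.2), the attractor has a compact neighborhood $\mathcal N$ with the following property. Every map $C^1$-close to $F$ sends $\mathcal N$ into itself, uniformly expands an invariant cone field there, and has positive entropy there.

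Apply Theorem 3 with $D\supset\mathcal N$, and let $\mathcal U$ be the interior of $P(\mathcal N)$. This proves (a) along multiples of $N$. The other times follow because $D\Phi$ is bounded on $\bigcup_{t<N}\Phi^t(P(\mathcal N))$.

For (b), choose $F$ with hyperbolic attracting cycles of periods $n,\dots,2n-1$. They persist as cycles of $\Phi^N$. Since their periods differ, they lie on distinct cycles of $\Phi$.

For $q>0$, derivatives of (2) can be placed on the Gaussian density. Hence $\Phi$ depends continuously in $C^1_{\rm loc}$ on the parameters and on the activations in the uniform norm, which gives persistence. $\square$

Thus the influence of the innermost activation need not fade with depth. It can select among arbitrarily many attractors, or be amplified exponentially.

## 4 Discussion

The fixed point description of bounded orbits is valid for all Lipschitz activations exactly when $\alpha\le1$, where it retains no signal. For $\alpha>1$, a convergence theorem needs more than smoothness, boundedness, symmetry, monotonicity and agreement with $\tanh$ on a bounded interval.

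Our activations have a tall second step far from the origin, and the units that reach it are very rare. The examples therefore require very large widths, and the region $P(D)$ in Theorem 3 is small. We do not know whether concavity on $[0,\infty)$ restores convergence, or how small the Lipschitz constants of a chaotic example can be.

## A Proof of Theorem 1

### A.1 A Lyapunov function

**Lemma 6.** *Let $\psi\ge0$ be continuous, not identically zero, and of at most quadratic growth. For $b>0$ put*
$$f(b)=\sqrt{\mathbb E\psi(bz)},\qquad V(b)=b-\int_1^b\frac{f(y)^2}{y^2}\,dy .$$
*Then $V(f(b))\le V(b)-(f(b)-b)^2/(2b)$. Furthermore, either $f$ is the identity or its fixed points in $(0,\infty)$ are isolated.*

*Proof.* The function $bf(b)^2=(2\pi)^{-1/2}\int\psi(y)e^{-y^2/2b^2}dy$ is positive, analytic and increasing. Analyticity gives the last claim.

Let $d=f(b)$. Monotonicity gives $f(y)^2\ge d^2b/y$ for $y\ge b$, and the reverse inequality for $y\le b$. In either order of $b$ and $d$,
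$$
V(d)-V(b)\le d-b-\int_b^d\frac{d^2b}{y^3}\,dy=-\frac{(d-b)^2}{2b}.\qquad\square
$$

### A.2 Proof of the theorem

**Claim (a).** Take $\psi=\sigma_W^2\sigma^2+\sigma_b^2$. The square roots of the orbit satisfy $b_{t+1}=f(b_t)$. Suppose they do not converge in $[0,\infty]$. Since $f$ is bounded on $(0,1]$, they cannot jump from near $0$ to near $\infty$, so they have a limit point in $(0,\infty)$.

The nonincreasing sequence $V(b_t)$ then has a finite limit, and $(b_{t+1}-b_t)^2/b_t\to0$. Consequently the limit points contain a nondegenerate interval of fixed points. By Lemma 6, $f$ is the identity, so $b_t$ is constant, a contradiction.

**Claim (b).** Let $q_t>0$, $Y=a_tU+\sqrt{q_t}z'$ and $e=\mathbb E(z-\mathbb E\{z|Y\})^2$. The Gaussian rate-distortion bound and the Gaussian channel capacity (Cover & Thomas (2006), Chapters 9 and 10) give
$$\tfrac12\log(1/e)\le I(z;Y)\le\tfrac12\log(1+s_t).$$
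By Cauchy–Schwarz, $\mathbb E\{z\varphi(Y)\}^2\le(1-e)\,\mathbb E\varphi(Y)^2$. Since $\beta m/\tau^2\le\alpha$ by (1),
$$s_{t+1}\le\alpha(1-e)\le\frac{\alpha s_t}{1+s_t}.$$
The resulting bound also holds when $a_t=q_t=0$. Iterating this increasing function of $s_t$ proves the claim.

**Claim (c).** Assume $\varphi\not\equiv0$, the other case being trivial. By (b) and boundedness, $a_t\to0$. Take $\psi=\beta\varphi^2$ and $b_t=\sqrt{q_t}$. The Lipschitz property gives
$$|b_{t+1}-f(b_t)|\le C|a_t|\to0. \tag{5}$$
The set $\Omega$ of limit points of $b_t$ is therefore compact, with $f(\Omega)=\Omega$. If $\varphi(0)\ne0$, then $f>0$ on $[0,\infty)$, so $0\notin\Omega$. If $\varphi(0)=0$, then $f(b)\le Cb$, so $0$ is a fixed point and $V$ extends continuously to it. In both cases $V$ is continuous near $\Omega$, and $V\circ f\le V$ on $\Omega$ with equality only at fixed points.

*Step 1.* We show that $\Omega$ is an interval of fixed points. The function $V$ takes countably many values at fixed points, by Lemma 6 and because $V$ is constant if $f$ is the identity. If $V(b_t)$ did not converge, we could choose $v$ outside these values with $V(b_t)\le v<V(b_{t+1})$ infinitely often. A limit point $b$ of these $b_t$ would have $V(b)\le v\le V(f(b))$. It would be a fixed point with $V(b)=v$, which is impossible.

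Hence $V$ is constant on $\Omega$, and $\Omega$ consists of fixed points. It follows that $b_{t+1}-b_t\to0$, so $\Omega$ is an interval. We are done unless it is nondegenerate, in which case $f$ is the identity.

*Step 2.* We exclude this last case. If $\varphi$ is a multiple of the identity, then $q_{t+1}=q_t+ma_t^2$ is monotone and converges.

Otherwise fix a nondegenerate closed interval $I$ in the interior of $\Omega$. For $b\in I$, the function $y\mapsto\mathbb E\varphi(y+bz')$ has uniformly bounded second derivative. Its derivative at $0$ is $d(b)=\mathbb E\{z'\varphi(bz')\}/b$. So for $b_t\in I$,
$$a_{t+1}=\frac\beta\tau\,\mathbb E\{zU\}\,d(b_t)\,a_t+O(a_t^2).$$
Cauchy–Schwarz gives $\mathbb E\{zU\}^2\le\tau^2/\sigma_W^2$ and $d(b)^2<1/\beta$, strictly because $\varphi$ is not linear. The square of the coefficient of $a_t$ is thus less than $\alpha\le1$, uniformly on $I$.

Hence there is $\varrho<1$ with $|a_{t+1}|\le\varrho|a_t|$ for all large $t$ such that $b_t\in I$. By (5), a visit to $I$ beginning at time $t$ moves $b$ by at most $C|a_t|/(1-\varrho)\to0$. As the steps also tend to zero, the sequence cannot cross $I$ infinitely often. This contradicts the choice of $I$. $\square$

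## B Proofs of Theorems 2 and 3

### B.1 Outline

For sigmoidal activations, Stein's lemma gives
$$A(a,q)=a\,h(a,q),\qquad h(a,q)=\beta\,\mathbb E\{\sigma'(\tau z)\varphi'(Y)\}>0. \tag{6}$$
Both $h$ and $B$ are smooth and even in $a$. *Smooth convergence* will mean uniform convergence of each derivative on compact sets.

Both theorems rest on the following lemma, in which $(\alpha,\sigma_W,\tau)$ are fixed.

**Lemma 7.** *Let $\sigma_\circ,\varphi_\circ$ be sigmoidal with a stable encoder, with map $\Phi_\circ$ and second moment $m_\circ$. Let $w$ be smooth, odd, nondecreasing, zero near $0$, and constant near $\pm\infty$. There are sigmoidal pairs $\sigma_M,\varphi_M$ such that, as $M\to\infty$,*
$$\Phi_M(a,q)\to\Phi_\circ(a,q)+(0,w(a)^2)\quad\text{smoothly on }\mathbb R\times[0,\infty).$$
*Moreover $m_M\ge m_\circ$ and $m_M\to m_\circ$. For each $R$ and all large $M$, the pair equals $\sigma_\circ,\varphi_\circ$ on $[-R,R]$ and has a stable encoder.*

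Taking $w$ to be a steep step produces oscillations.

**Proposition 8.** *Let $\sigma_\circ,\varphi_\circ$ be as in Lemma 7, with $\Phi_\circ=(ah,B)$. Suppose $\bar a,\bar q>0$ and $\lambda>\mu>1$ satisfy*
$$
h<\lambda\ \text{ everywhere},\qquad h>\mu\ \text{ on }[0,\lambda\bar a]\times[0,\bar q],\qquad B<\max(q,\bar q)\ \text{ on }[0,\bar a]\times[0,\infty).
$$
*Let $\mathcal K\subset[\mu\bar a,\infty)\times[0,\infty)$ be compact, and let $\varepsilon,R>0$. Then some sigmoidal pair, equal to $\sigma_\circ,\varphi_\circ$ on $[-R,R]$ and with a stable encoder, has $\liminf s_t\le\varepsilon$ and $\limsup s_t\ge m_\circ\bar a^2/\bar q$ on every orbit starting in $\mathcal K$.*

Taking $w$ to vary on a small window produces Hénon-like maps, for which we prove the following.

**Proposition 9.** *Let $0<k<1$ and $\kappa=1+k=2\cos\theta$, with $\theta/\pi$ irrational. Let $\mathcal G$ be the set of smooth $g:\mathbb R\to\mathbb R$ with $g'>k$, and put*
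$$H_g(u,v)=(v,\ \kappa v-g(u)).$$
*For $F,D,r,\varepsilon$ as in Theorem 3, there are $g\in\mathcal G$, $N\ge1$ and an invertible affine map $S$ with $\|S^{-1}\circ H_g^N\circ S-F\|_{C^r(D)}<\varepsilon$.*

### B.2 Proof of Lemma 7

Let $p=e^{-M}$, and choose $z_M$ so that $\mathcal E=\{|z|>z_M\}$ has probability $p$. Let $\chi_M$ be smooth, odd and nondecreasing, equal to $0$ on $[0,z_M]$ and to $1$ near $+\infty$. Make its transition so narrow that $\mathbb P(|\chi_M(z)|<1\mid\mathcal E)\le1/M$. Define
$$
\sigma_M(x)=\sigma_\circ(x)+M\chi_M(x/\tau),\qquad \varphi_M(y)=\varphi_\circ(y)+(\beta p)^{-1/2}w(y/M).
$$
These functions are sigmoidal, and they agree with $\sigma_\circ,\varphi_\circ$ on intervals that exhaust $\mathbb R$.

Let $U=\sigma_M(\tau z)$, so that $|U|\le CM$. For $\zeta\in\{1,z\}$ and smooth $f$ with bounded derivatives, the heat equation gives
$$
\partial_a^i\partial_q^j\,\mathbb E\{\zeta f(Y)\}=2^{-j}\,\mathbb E\{\zeta\,U^if^{(i+2j)}(Y)\}, \tag{7}
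$$
including at $q=0$. Hölder's inequality gives $\mathbb E\{1+z^2;\mathcal E\}\le Cp^{3/4}$.

Expand (2) into terms of degree $0$, $1$ and $2$ in $w$, and apply (7). The following estimates are uniform for $(a,q)$ in a compact set.

- Off $\mathcal E$, the terms of degree $0$ agree with those of $\Phi_\circ$. The other terms vanish unless $|Y|$ exceeds a constant times $M$. Given $z$, this has probability at most $e^{-c'M^2}$ for large $M$, with $c'>0$. They contribute $O(p^{-1}M^ie^{-c'M^2})\to0$.

- On $\mathcal E$, the terms of degree $0$, in both $\Phi_M$ and $\Phi_\circ$, contribute $O(M^ip^{3/4})$. The terms of degree $1$ contribute $O(M^ip^{1/4})$. Both bounds tend to zero.

- What remains is a term of the second coordinate,
$$2^{-j}M^{-2j}\,\mathbb E\big\{(U/M)^i\,(w^2)^{(i+2j)}(Y/M)\,\big|\,\mathcal E\big\}.$$
The integrand is bounded. With conditional probability at least $1-1/M$, we have $U/M=\pm1+O(1/M)$ and $Y/M=\pm a+O((1+|z'|)/M)$, with the same sign. Since $w^2$ is even, the limit is $(w^2)^{(i)}(a)$ if $j=0$, and zero otherwise.

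This proves the convergence. Finally, $|\sigma_M|\ge|\sigma_\circ|$. Both $m=\mathbb EU^2$ and $T'(\tau^2)=\sigma_W^2\mathbb E\{(z^2-1)U^2\}/(2\tau^2)$ change by $O(M^2p^{3/4})$, so stability is preserved. $\square$

### B.3 Proof of Proposition 8

**Step 1.** We choose the constants. Take $C_0\ge1+\sup|A|+\sup B$ with $\mathcal K\subset[0,C_0]^2$. Since $\varphi_\circ'$ is integrable, (6) gives $h(a,q)\le C_1/\sqrt q$. By compactness there is $\eta>0$ with $B\le\max(q,\bar q)-2\eta$ on $[0,\bar a]\times[0,C_0]$.

Let $n=\lceil C_0/\eta\rceil+1$, and choose $Q$ so large that
$$C_0C_1/\sqrt Q<\lambda^{-n}\bar a,\qquad (m_\circ+1)C_0^2/Q\le\varepsilon .$$
Apply Lemma 7 with $w=0$ on $[0,\bar a]$ and $w^2=Q+1$ on $[\mu\bar a,\infty)$.

Write $(a',q')=\Phi_M(a,q)$. Since $a'=0$ at $a=0$, convergence in $C^1$ implies that $a'/a\to h$ uniformly on bounded sets. For large $M$, the box $(0,C_0]\times[0,C_0+Q+1]$ is therefore forward invariant, and on it:

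1. $0<a'\le\lambda a$.
2. If $a\le\lambda\bar a$ and $q\le\bar q$, then $a'\ge\mu a$.
3. If $a\le\bar a$, then $q'\le C_0$. If also $q\le C_0$, then $q'\le\max(q,\bar q)-\eta$.
4. If $a\ge\mu\bar a$, then $q'\ge Q$.
5. If $q\ge Q$, then $a'\le\lambda^{-n}\bar a$.

We also take $M$ large enough that $m_M\le m_\circ+1$.

**Step 2.** We follow one cycle. Suppose $q_t\ge Q$, so that $s_t\le\varepsilon$. By properties 5 and 1, $a_j\le\bar a$ for $t+1\le j\le t+1+n$. By property 3, $q_{t+2}\le C_0$ and then $q_{t+1+n}\le\bar q$.

From that time on, as long as $a_j\le\bar a$, we have $q_{j+1}\le\bar q$ and $a_{j+1}\ge\mu a_j>0$. So there is a first time $t_*>t$ with $a_{t_*}>\bar a$. It satisfies $q_{t_*}\le\bar q$, whence $s_{t_*}\ge m_\circ\bar a^2/\bar q$.

It also satisfies $a_{t_*}\le\lambda\bar a$. Property 2 gives $a_{t_*+1}\ge\mu\bar a$, and property 4 gives $q_{t_*+2}\ge Q$. The cycle therefore repeats forever. Every orbit starting in $\mathcal K$ enters it, since $q_1\ge Q$ by property 4. $\square$

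### B.4 Proof of Proposition 9

Write $H_g=J\circ E_g$, where
$$J=\begin{pmatrix}0&1\\-1&\kappa\end{pmatrix},\qquad E_g(u,v)=(g(u),v).$$
The matrix $J$ is conjugate to the rotation by $\theta$. Let $\mathcal S$ be the closure, under smooth convergence, of the semigroup generated by the maps $J^{-t}E_gJ^t$ with $t\in\mathbb Z$ and $g\in\mathcal G$. It is closed under composition.

**Step 1.** We show that $\mathcal S$ contains all orientation-preserving affine maps. Let $e_{ij}$ denote the matrix units. Linear $g$ and their powers give $\operatorname{diag}(\lambda,1)$ for every $\lambda>0$, because $k<1$. Hence $\mathcal S$ contains the closed subgroup of $GL_2(\mathbb R)$ generated by the one-parameter groups of
$$
e_{11},\qquad Je_{11}J^{-1}=e_{22}-\kappa e_{21},\qquad J^{-1}e_{11}J=e_{22}+\kappa e_{12}.
$$
The commutator of the first two is $\kappa e_{21}$, so these matrices generate the full matrix Lie algebra. Thus $\mathcal S\supset GL_2^+(\mathbb R)$. Taking $g(u)=u+\text{const}$ and conjugating gives all translations.

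**Step 2.** We show that $F\in\mathcal S$. Take $g(u)=u+\eta f(u)$ with $f\in C_c^\infty(\mathbb R)$, and conjugate $E_g$ by $GL_2^+(\mathbb R)$. For small $|\eta|$, this puts in $\mathcal S$ the map
$$x\mapsto x+\eta\,\boldsymbol v f(\langle\boldsymbol w,x\rangle)$$
whenever $\langle\boldsymbol v,\boldsymbol w\rangle=1$. By rescaling, the same holds whenever $\langle\boldsymbol v,\boldsymbol w\rangle\ne0$.

Let $X$ be a finite sum of such fields $\boldsymbol vf(\langle\boldsymbol w,\cdot\rangle)$. The composition of the corresponding maps is $\mathrm{id}+\eta X+O(\eta^2)$, uniformly and in each derivative. Euler's method, applied to the flow and its variational equations, shows that the flow of $X$ lies in $\mathcal S$.

The fields $\boldsymbol v\langle\boldsymbol w,x\rangle^d$ with $\langle\boldsymbol v,\boldsymbol w\rangle\ne0$ span all polynomial vector fields. So every polynomial field agrees on any given ball with such an $X$.

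Now the diffeomorphisms $F_s(x)=F(0)+(F(sx)-F(0))/s$ form a smooth isotopy from the affine map $F_0(x)=F(0)+DF(0)x$ to $F_1=F$. Its velocity field is $X_s=(\partial_sF_s)\circ F_s^{-1}$. Given a compact set, take a ball containing its images under all $F_s$ in its interior. On this ball, approximate $X_s$ in any prescribed number of $x$-derivatives by fields that are polynomial in $x$ and piecewise constant in $s$. Continuous dependence of flows, together with $F_0\in\mathcal S$, gives $F\in\mathcal S$.

**Step 3.** We pass to a product of maps $H_g$. By Step 2, $F$ is within $\varepsilon/3$ in $C^r(D)$ of a finite product of factors $J^{-t}E_gJ^t$. Every power of $J$ is a limit of arbitrarily high powers of $J$. At a further cost of $\varepsilon/3$, we may therefore assume that the exponents $t$ are nonnegative and strictly increasing in the order of application.

Let $g_t$ be the function attached to the exponent $t$, with $g_t=\mathrm{id}$ for unused exponents. For every large $N$, the map $H_{g_{N-1}}\circ\dots\circ H_{g_0}$ equals our product followed by $J^N$.

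Choose coprime $j,N$ with $|\theta/2\pi-j/N|<N^{-2}$. There are such pairs with $N$ arbitrarily large, and $J^N\to I$ along them. So for large such $N$,
$$\|H_{g_{N-1}}\circ\dots\circ H_{g_0}-F\|_{C^r(D)}<\varepsilon. \tag{8}$$

**Step 4.** We encode all the $g_t$ in a single function. Put $\theta'=2\pi j/N$ and $\kappa'=2\cos\theta'$, and define the $N$-periodic sequences
$$
\xi_t=\cos\Big(t\theta'+\frac\pi{2N}\Big),\qquad y_t=\kappa\xi_{t+1}-\xi_{t+2}=\xi_t+(\kappa-\kappa')\xi_{t+1}.
$$
For $0\le s<t<N$, let $\omega=(s+t)\theta'/2+\pi/(2N)$. This is an odd multiple of $\pi/(2N)$, so $|\sin\omega|\ge1/N$. By coprimality,
$$\xi_t-\xi_s=-2\sin\omega\,\sin\frac{(t-s)\theta'}2\ne0.$$
The same identity at the next time gives
$$\Big|\frac{\xi_{t+1}-\xi_{s+1}}{\xi_t-\xi_s}\Big|=\frac{|\sin(\omega+\theta')|}{|\sin\omega|}\le N.$$
Since $|\kappa-\kappa'|\le4\pi/N^2$, we obtain for large $N$
$$\frac{y_t-y_s}{\xi_t-\xi_s}\ge1-\frac{4\pi}N>k. \tag{9}$$

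Choose $\Lambda$ so that $D$ and its images under all partial products in (8) lie in $(-\Lambda,\Lambda)^2$. For small $\eta>0$, prescribe
$$g(\xi_t+\eta u)=y_t+\eta g_t(u),\qquad |u|\le\Lambda,\quad 0\le t<N.$$
These $N$ intervals are disjoint. The function $g(x)-kx$ has positive derivative on each of them, and by (9) it increases from each interval to the next one on its right. Hence $g$ extends to an element of $\mathcal G$.

Let $S_t(u,v)=(\xi_t+\eta u,\ \xi_{t+1}+\eta v)$. Then $H_g\circ S_t=S_{t+1}\circ H_{g_t}$ for $|u|\le\Lambda$, and $S_N=S_0$. So $S_0^{-1}\circ H_g^N\circ S_0$ equals the product in (8) near $D$. $\square$

### B.5 Facts on the tanh activation

The function $K$ is analytic on $(0,\infty)$, has $K'>0$, and increases from $0$ to $\beta$. The inequality $y\tanh'y<\tanh y$ for $y>0$ gives
$$0<qK'(q)<K(q)\qquad(q>0). \tag{10}$$
So $K(q)/q$ is strictly decreasing, and $K(q)<q$ exactly when $q>\underline q$. The same inequality gives $0<T'(\tau^2)<1$ for $\sigma=\tanh$ under the first condition in (4). That encoder is therefore stable.

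For $\varphi=\tanh$ and any sigmoidal $\sigma$, put $c=\mathbb E\sigma'(\tau z)$. Since $\tanh'=1-\tanh^2$, (6) gives
$$h(0,q)=c\,(\beta-K(q)),\qquad B(0,q)=K(q). \tag{11}$$

Finally let $\sigma_W=1$ and $\beta=\alpha>1$. The first condition in (4) holds for every $\tau$, and $\underline q>0$ because $K'(0)=\beta$. With $Z=\sqrt{\underline q}\,z$, Stein's lemma gives
$$\underline q\,(\beta-\underline q)=\beta\,\mathbb E\{Z\tanh Z\}>\beta\,\mathbb E\tanh^2Z=\underline q .$$
So $\beta-\underline q>1$. For $\sigma=\tanh$ we have $c\to1$ as $\tau\to0$, and (4) holds for all small $\tau$.

### B.6 Proof of Theorem 2

**Claim (a).** Take $\sigma_\circ=\varphi_\circ=\tanh$ and $\lambda=\beta+1$. By (4) and (11), there are $\bar q>\underline q$ and $\mu>1$ with $h(0,q)>\mu$ on $[0,\bar q]$. Also $B(0,q)<\max(q,\bar q)$ for all $q$.

Since $B<\beta$ everywhere, the last hypothesis of Proposition 8 needs checking only for $q\le\beta$. By continuity and compactness, all its hypotheses hold for small $\bar a$, including the one on $\mathcal K$. The claim follows with $s_*=m_\circ\bar a^2/\bar q$.

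**Claim (b).** Choose $\lambda\in(1,\sqrt\alpha)$ with $\alpha/\lambda^2\ge\alpha-\varepsilon$, and put $\nu=\lambda^2/\alpha<1$. Take $\sigma_\circ=\tanh$ and $\varphi_\circ=(\lambda/\alpha)\tanh$. Then $h<\lambda$ and $h(0,0)=\lambda c$. For small $\tau$ we can fix $\mu\in(1,\lambda c)$.

Let $\bar q=\nu m_\circ\bar a^2/(1-\nu)$. For $0\le a\le\bar a$ and $(a,q)\ne(0,0)$,
$$B(a,q)=\nu\,\mathbb E\tanh^2Y<\nu(m_\circ a^2+q)\le(1-\nu)\bar q+\nu q\le\max(q,\bar q),$$
while $B(0,0)=0<\bar q$. The remaining hypotheses of Proposition 8 hold for small $\bar a$ by continuity. The claim follows because
$$m_\circ\bar a^2/\bar q=\alpha/\lambda^2-1\ge\alpha-1-\varepsilon.\qquad\square$$

### B.7 Proof of Theorem 3

**Step 1.** We choose a base point. Let $\varphi_\circ=\tanh$ and $\sigma_\circ=\tanh+\vartheta\chi$. Here $\chi$ is smooth, odd, nondecreasing and nonconstant, zero on $[-R,R]$, and constant near $\pm\infty$. For small $\vartheta\ge0$ the encoder is stable and $c(\beta-\underline q)>1$, where $c=\mathbb E\sigma_\circ'(\tau z)$.

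Define $q_*$ by $K(q_*)=\beta-1/c$. Then $q_*>\underline q$, and (10) and (11) give
$$
K(q_*)<q_*,\qquad k:=K'(q_*)\in(0,1),\qquad h(0,q_*)=1,\qquad\partial_qh(0,q_*)=-ck.
$$
As $\vartheta$ increases, $c$ and $q_*$ increase strictly and continuously. Since $K'$ is analytic and nonconstant, $k$ ranges over a nondegenerate interval. Fix $\vartheta$ so that $1+k=2\cos\theta$ with $\theta/\pi$ irrational.

Proposition 9, with accuracy $\varepsilon/3$, now provides $g$, $N$ and $S$. Choose $\Lambda$ so that $H_g^t(S(D))\subset(-\Lambda,\Lambda)^2$ for $0\le t\le N$.

**Step 2.** We obtain $H_g$ as a scaling limit. For small $\delta>0$, define
$$P_\delta(u,v)=\Big(\delta+\delta^2u,\ \ q_*+\frac{\delta(u-v)}{ck}\Big),$$
and prescribe a positive function $w_\delta$ by
$$w_\delta(\delta+\delta^2u)^2=q_*-K(q_*)+\frac{\delta\,(g(u)-ku)}{ck},\qquad|u|\le\Lambda.$$
The right-hand side is positive and has positive derivative, and the interval lies in $(0,\infty)$. So $w_\delta$ extends to a function allowed in Lemma 7.

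Let $\Psi_\delta(a,q)=\Phi_\circ(a,q)+(0,w_\delta(a)^2)$. By evenness, there are smooth $r_1,r_2$ with $h(a,q)=h(0,q)+a^2r_1$ and $B(a,q)=K(q)+a^2r_2$. Write $(a,q)=P_\delta(u,v)$ and $(u',v')=P_\delta^{-1}\Psi_\delta(a,q)$. As $\delta\to0$, we have $a=O(\delta)$ and
$$
u'=\frac{(1+\delta u)\big(h(0,q)+a^2r_1\big)-1}{\delta}\ \longrightarrow\ u-(u-v)=v,
$$
$$
u'-v'=\frac{ck}\delta\big(K(q)-K(q_*)+a^2r_2\big)+g(u)-ku\ \longrightarrow\ g(u)-kv.
$$
Both limits hold with all derivatives on $[-\Lambda,\Lambda]^2$, by Taylor's formula. Hence $v'\to(1+k)v-g(u)$, that is, $P_\delta^{-1}\circ\Psi_\delta\circ P_\delta\to H_g$.

**Step 3.** We conclude. Put $P=P_\delta\circ S$. Since $N$ is fixed, for small $\delta$ we have
$$\|P^{-1}\circ\Psi_\delta^N\circ P-F\|_{C^r(D)}<2\varepsilon/3 .$$
For small $\delta$ we also have $P(D)\subset\{a>0,\ \beta q>\tau^2a^2\}$, because $a\sim\delta$ and $q\to q_*>0$ there.

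Fix such a $\delta$. By Lemma 7, $\Phi_M\to\Psi_\delta$ smoothly. For large $M$, the pair $\sigma_M,\varphi_M$ has all the stated properties. $\square$
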